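Claude

*Autonomous unpublished manuscript*

Research Article

# Existence Theorems for Variational Inequalities with Nonconvex Pointwise Constraints on Star-Shaped Domains

We study variational inequalities for maps from a bounded star-shaped domain in $\mathbb R^n$ into a uniformly prox-regular set $K$, with boundary data given by a $0$-homogeneous $H^1$ map. The operator has a strongly monotone principal part and a lower-order part. The latter satisfies growth and continuity conditions, but it need not be monotone or a gradient. We prove existence, with no smallness or topological condition on $K$, in two cases: when $n=3$ and the principal part comes from any uniformly convex, $2$-homogeneous $C^{1,1}$ integrand, and when $n\ge4$ and it is the Laplacian. Existence can fail for $n\le2$. The proof rests on a weak stability theorem, which in dimension three needs no monotonicity formula. For general principal parts, we show that this stability fails in every dimension $n\ge4$.

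## 1. Introduction

The theorems of Stampacchia [1] and Hartman and Stampacchia [2] solve a monotone coercive variational inequality on a convex set for every load. This is the reason for their usefulness in obstacle and contact problems.

Many such problems are not convex. An elastic body that must stay outside a rigid ball is an example. Moudafi [3] and Petrot [4] treated uniformly prox-regular subsets of a Hilbert space by projection methods. In [4] the operator may be a sum $T_1+T_2$ with only $T_1$ strongly monotone, and the smallness hypothesis concerns the oscillation of the operator, so that it permits arbitrary loads. In that abstract form the statement fails (Example 5.1). Ben-El-Mechaiekh and Kryszewski [5] need no smallness, but they assume compactness and a nonzero Euler characteristic. For pointwise constraints in Sobolev spaces there is a regularity theory of minimizers [6, 7], which does not produce solutions of nonvariational problems. The penalty method of Chen and Struwe [8], used for targets with boundary by Chen and Musina [9], does reach nonminimizing maps, but it depends on the monotonicity formula of the Laplacian. For anisotropic energies, Contreras and Lamy [10] proved small-energy estimates for minimizers and noted that their argument does not cover critical points.

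In this paper we show that, for a pointwise constraint $u(x)\in K$ on a star-shaped domain, the dimension of the domain can replace all smallness and topological conditions on $K$. Theorem 4.2 gives a solution for every uniformly prox-regular $K$, every $0$-homogeneous $K$-valued boundary datum in $H^1_{\rm loc}$, and every lower-order term $T_2$ satisfying a growth and a continuity condition. For $n=3$ the principal part may come from any uniformly convex, $2$-homogeneous $C^{1,1}$ integrand. For $n\ge4$ it is the Laplacian. Example 5.2 shows that the result fails for $n\le2$ and on spherical shells. Theorem 5.3 shows that, for anisotropic operators and $n\ge4$, a weak limit of smooth solutions with bounded loads need not be a solution. We do not settle existence in that last case.

We use the penalization of [8], a bound of Pohozaev type (compare Karcher and Wood [11]), and defect measures as in Lin [12]. For the Laplacian, our small-energy estimate adapts [8] to nonsmooth sets. In dimension three we replace the monotonicity formula by the study of a ball of least energy density, guided by the structure of stationary one-dimensional varifolds [13].

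## 2. Preliminaries

We write $B(x,s)$ for an open ball, $B_s=B(0,s)$, $\|\cdot\|_p$ for the $L^p$ norm, and $\mathcal H^d$ for Hausdorff measure. Let $K\subset\mathbb R^m$ be nonempty and closed, with distance function $d_K$.

*Definition 2.1.* The proximal normal cone $N_K^P(z)$ consists of the vectors $\nu$ such that, for some $\sigma\ge0$, $\nu\cdot(z'-z)\le\sigma|z'-z|^2$ for all $z'\in K$. The set $K$ is *uniformly $r$-prox-regular* if $\sigma=|\nu|/2r$ can always be used.

From now on $K$ is uniformly $r$-prox-regular, with $0<r<\infty$. The following facts are in [14, 15].

**Lemma 2.2.** *For $s<r$, the projection $\operatorname{proj}_K$ is single-valued and $r/(r-s)$-Lipschitz on $\{d_K\le s\}$. On this set, $\nabla(d_K^2/2)(z)=z-\operatorname{proj}_Kz\in N_K^P(\operatorname{proj}_Kz)$.*

Fix a smooth nondecreasing function $h$ that equals $t^2/2$ on $[0,r/4]$ and is constant on $[r/2,\infty)$. Put $F=h\circ d_K$. Then $\nabla F$ is bounded and Lipschitz, $|\nabla F|^2\le cF$, and $\sqrt F$ is Lipschitz. If $d_K(z),d_K(z')\le r/4$, we write $z=\operatorname{proj}_Kz+\nabla F(z)$ and likewise for $z'$. Definition 2.1 and Lemma 2.2 then give

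$$(\nu-\nu')\cdot(z-z')\ge-\frac{|\nu|+|\nu'|}{r}|z-z'|^2\tag{2.1}$$

for $\nu=\lambda\nabla F(z)$, $\nu'=\lambda\nabla F(z')$ and $\lambda>0$. The same inequality holds for proximal normals $\nu,\nu'$ at points $z,z'\in K$.

*Definition 2.3.* A function $W\in C^1(\mathbb R^{m\times n})$ is *admissible* if $W(tP)=t^2W(P)$ for $t\ge0$ and $DW$ is $\gamma$-strongly monotone and $\mu$-Lipschitz, with $\gamma>0$. We put

$$T_1u=-\operatorname{div}DW(\nabla u).$$

Note that $W(P)\ge\gamma|P|^2/2$ and $P\cdot DW(P)=2W(P)$.

We also need two facts from measure theory; see [16, Theorem 2.56] and [17, 2.10.25].

**Lemma 2.4.** *Let $\omega$ be a Radon measure and $Z$ a Borel set.*

(1) *If $\limsup_{s\to0}s^{-d}\omega(B(x,s))\ge a$ on $Z$, then $\omega\ge c_da\,\mathcal H^d|_Z$. Here $c_d>0$ and $c_1=1/2$.*

(2) *For every $y$, the upper integral of $t\mapsto\#(Z\cap\partial B(y,t))$ is at most $\mathcal H^1(Z)$.*

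**Lemma 2.5.** *Let $n\ge3$, and let $Y$ be relatively closed in a bounded open set $U\subset\mathbb R^n$, with $\mathcal H^{n-2}(Y)<\infty$. Every $\zeta\in H_0^1(U;\mathbb R^m)$ is a weak $H^1$ limit of maps $a_j\zeta$ with compact support in $U\setminus Y$, where $0\le a_j\le1$.*

*Proof.* The set $Y$ has zero capacity [18, Section 4.7], so $H_0^1(U\setminus Y)=H_0^1(U)$ [19, Theorem 2.43]. Choose $\phi_j\in C_c^\infty(U\setminus Y)$ converging to $|\zeta|$ in $H^1$. Project $\zeta(x)$ onto the closed ball of radius $|\phi_j(x)|$ about $0$. This projection is jointly Lipschitz in the point and the radius. The resulting maps are therefore bounded in $H^1$ and converge to $\zeta$ in $L^2$. □

## 3. A Small-Energy Estimate for the Penalized Problem

In Sections 3 and 4 we assume one of the following:

(A) $n=3$, $W$ is admissible, and $p=2$;

(B) $n\ge4$, $W(P)=|P|^2/2$, and $n/2<p<\infty$.

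In this section, constants $c$ depend only on $n,m,p,\gamma,\mu,r$ and on fixed cutoff functions.

*Definition 3.1.* Let $0<\lambda\le\infty$ and $f\in L^p(U;\mathbb R^m)$. A *$\lambda$-solution with load $f$* is a map $u\in H^1(U;\mathbb R^m)\cap W^{2,p}_{\rm loc}$ satisfying

$$T_1u+\nu=f.\tag{3.1}$$

Here $\nu=\lambda\nabla F(u)$ if $\lambda<\infty$. If $\lambda=\infty$, we require $u\in K$ and $\nu\in N_K^P(u)$ almost everywhere, and we read $\lambda F(u)$ as $0$.

For finite $\lambda$, every weak $H^1$ solution has this regularity, by difference quotients in case (A) and by the Calderón–Zygmund estimates in case (B). In both cases $W^{2,p}_{\rm loc}\subset C^0\cap W^{1,4}_{\rm loc}$. Put

$$e=W(\nabla u)+\lambda F(u),\qquad E(A)=\int_Ae,\qquad\theta(x,s)=\frac{E(B(x,s))}{2s^{n-2}}.$$

*Rescaling $B(x,s)$* means passing to $u(x+s\,\cdot)$. This is an $s^2\lambda$-solution on $B_1$ whose load has norm at most $s^{2-n/p}\|f\|_p$. Rescaling preserves $\theta$. For a solution on $B_1$ we write $\delta=E(B_1)+\|f\|_p^2$.

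**Lemma 3.2.** *Let $u$ be a $\lambda$-solution on $B_1$.*

(1) *The stress $M=eI-\nabla u^{T}DW(\nabla u)$ satisfies*

$$\sum_j\partial_jM_{ij}=f\cdot\partial_iu,\qquad\operatorname{tr}M\ge(n-2)e,\qquad|M|\le ce.\tag{3.2}$$

(2) *If $\lambda<\infty$, then $\int_{B_{1/2}}|D^2u|^2\le c(1+\lambda)\delta$. If also $n=3$, then $\|e\|_{L^3(B_{1/2})}\le c(1+\lambda)\delta$.*

*Proof.* Part (1) follows from the chain rule, the homogeneity of $W$, and the identity $\nu\cdot\partial_iu=\partial_i(\lambda F(u))$. For $\lambda=\infty$ this identity holds because, at almost every $x$, $\nu(x)\cdot(u(x+te_i)-u(x))\le O(t^2)$ for both signs of $t$.

Since $|\nu|^2\le c\lambda e$, the first bound in (2) is the usual interior $H^2$ estimate. The second is the Sobolev inequality for $|\nabla u|+\sqrt{\lambda F(u)}$. □

**Lemma 3.3.** *There is $\varepsilon_1>0$ with the following property. Let $u$ be a $\lambda$-solution on $B_1$ with $\|f\|_p^2\le\varepsilon_1$ and $\theta\le\varepsilon_1$ on every ball in $B_1$. Then*

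$$\int_{B_{1/2}}\left(|D^2u|^2+|\nu|^2\right)\le c\delta.$$

*If $\lambda\ge16$, then also $d_K(u)\le r/4$ on $B_{3/4}$.*

*Proof.* By (3.1), $|\nu|\le|f|+c|D^2u|$. By Lemma 3.2 we may assume $\lambda\ge16$.

If $\lambda$ is finite and $y\in B_{3/4}$, rescale $B(y,\lambda^{-1/2})$. The resulting $1$-solution has $\|T_1u\|_p+\|\nabla u\|_2\le c$, so its Hölder seminorm on $B_{1/2}$ is bounded. It also has $\int F(u)\le2\varepsilon_1$. For small $\varepsilon_1$ this forces $d_K(u(y))\le r/4$.

Choose $\psi\in C_c^\infty(B_{3/4})$ with $0\le\psi\le1/4$ and $\psi=1/4$ on $B_{1/2}$. Test (3.1) with $-D^{-t}(\psi^4D^tu)$, where $D^t$ is a difference quotient. Apply (2.1), let $t\to0$, and use the bound on $|\nu|$ and Young's inequality. This gives

$$\int\psi^4|D^2u|^2\le c\delta+c\int\psi^4|\nabla u|^4.\tag{3.3}$$

We estimate the last term by Hedberg's method [20]. Let $H$ be the Hardy–Littlewood maximal function of $|\nabla(\psi^2\nabla u)|$. Compare $\psi^2\nabla u$ with its mean on $B(x,s)$. For almost every $x$ and all $0<s\le\psi(x)$, we obtain

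$$\psi^2|\nabla u|\le c\left(sH+\psi^2\varepsilon_1^{1/2}s^{-1}\right)\quad\text{at }x.$$

Take $s=\psi\min\{1,\varepsilon_1^{1/4}H^{-1/2}\}$. Then $\psi^4|\nabla u|^4\le c\varepsilon_1(H^2+|\nabla u|^2)$. By the maximal theorem, the last term in (3.3) is at most $c\varepsilon_1(\int\psi^4|D^2u|^2+\delta)$. It can be absorbed when $\varepsilon_1$ is small. □

We must deduce the hypothesis on all balls from a hypothesis on one ball. The next definition and two lemmas concern case (A).

*Definition 3.4.* A ball is *heavy* if $\theta\ge\varepsilon_1$ on it, and *marked* if it contains a concentric heavy ball. A $\lambda$-solution on $B_1$ is *$\vartheta$-balanced* if

(a) $B_1$ is marked;

(b) $E(B_1)\le3\vartheta$ and $\|f\|_2\le6\vartheta$;

(c) $\theta\ge\vartheta$ on every marked ball in $B_1$.

For such a solution, heavy balls have radius at most $3\vartheta/2\varepsilon_1$. Rescaling a marked ball $B(x,t)$ with $E(B(x,t))\le3\vartheta t$ gives another $\vartheta$-balanced solution.

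For any fixed solution we have $e\in L^3_{\rm loc}$ and

$$\theta(x,s)\le cs\|e\|_{L^3(B(x,s))}.\tag{3.4}$$

Hence the radii of heavy balls centered in a compact set are bounded away from zero.

**Lemma 3.5.** *Let $u_k$ be $\vartheta_k$-balanced, with $\vartheta_k\to0$, and let $Z_k$ be the set of centers of its heavy balls. Pass to a subsequence such that $\omega_k=E_k/\vartheta_k$ converges weakly to a measure $\omega$ in $B_1$, and $\overline{Z_k}$ converges in Hausdorff distance. Let $Z$ be the part of the limit set in $B_1$. Then $0\in Z$, and the following hold.*

(1) *If $y\in Z$ and $B(y,t)\subset B_1$, then $\omega(B(y,t))\ge2t$. Hence $\omega\ge\mathcal H^1|_Z$.*

(2) *If $Z'$ is open and closed in $Z$ and $y\in Z'$, then $Z'\cap\partial B(y,t)$ has at least two points for almost every $t<1-|y|$. Hence*

$$\omega(Z'\cap\{a<|x-y|<b\})\ge2(b-a),\qquad0\le a<b\le1-|y|.\tag{3.5}$$

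*Proof.* The radii of heavy balls tend to zero, so (1) follows from (c) and Lemma 2.4. In particular $\mathcal H^1(Z)\le3$. Moreover $\lambda_k\to\infty$, since otherwise Lemma 3.2(2) and (3.4) would contradict (a).

Subtract the mean of $u_k$ and divide by $\vartheta_k^{1/2}$ to obtain $v_k$. We may assume $v_k\rightharpoonup v$ in $H^1$ and $M_k/\vartheta_k\rightharpoonup\overline M$ as measures. By (3.2) and (b),

$$\operatorname{div}\overline M=0,\qquad\operatorname{tr}\overline M\ge\omega,\qquad|\overline M|\le c\omega.$$

Near a point outside $Z$ there are eventually no heavy balls, so Lemma 3.3 applies. Thus, locally in $B_1\setminus Z$, the sequence $v_k$ is bounded in $H^2$ and $\vartheta_k^{-1/2}\nu_k\rightharpoonup-T_1v$ in $L^2$. Also $\lambda_kF(u_k)/\vartheta_k=|\nu_k|^2/(2\lambda_k\vartheta_k)\to0$ in $L^1$. Consequently, outside $Z$,

$$\omega=W(\nabla v)\,dx,\qquad\overline M=M_v\,dx,\qquad M_v:=W(\nabla v)I-\nabla v^TDW(\nabla v).$$

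We claim that $v\in H^2_{\rm loc}(B_1)$. For a small vector $\eta$, put $w=v(\cdot+\eta)-v$. Apply (2.1) to $u_k(x+\eta)$ and $u_k(x)$, and divide by $\vartheta_k$. Away from $Z\cup(Z-\eta)$, the right side is $O(\vartheta_k^{1/2})$ in $L^2_{\rm loc}$ and $v_k$ converges locally uniformly. Hence

$$(T_1v(\cdot+\eta)-T_1v)\cdot w\le0$$

there. For a cutoff function $\phi$, Lemma 2.5 applied to $\phi^2w$ gives

$$\int\big(DW(\nabla v(\cdot+\eta))-DW(\nabla v)\big)\cdot\nabla(\phi^2w)\le0.$$

Therefore $\int\phi^2|\nabla w|^2\le c\int|\nabla\phi|^2|w|^2=O(|\eta|^2)$, which proves the claim.

It follows that $M_v\in W^{1,1}_{\rm loc}(B_1)$. The divergence of $\overline M|_Z=\overline M-M_v\,dx$ is thus a locally integrable function. It vanishes outside the null set $Z$, so it is zero. The sets $Z'$ and $Z\setminus Z'$ are disjoint and closed in $B_1$. A cutoff function separating them shows that $S=\overline M|_{Z'}$ is also divergence free. Since $\nabla v\in L^6_{\rm loc}$, we have $\omega(B(y,t)\setminus Z)=O(t^2)$. By (1), $\omega(Z'\cap B(y,t))>0$ for all $t>0$.

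Let $t$ be a point of differentiability of $s\mapsto\omega(B(y,s))$, and suppose that $Z'\cap\partial B(y,t)\subset\{q\}$. Test $\operatorname{div}S=0$ with $(x-q)\chi(|x-y|)$, where $\chi\ge0$ equals $1$ on $[0,t]$, vanishes beyond $t+s$, and has $|\chi'|\le2/s$. With $A_s=B(y,t+s)\setminus B(y,t)$, we get

$$\omega(Z'\cap B(y,t))\le c\,\frac{\omega(A_s)}s\sup_{x\in Z'\cap A_s}|x-q|.$$

By compactness the right side tends to zero with $s$, a contradiction. Finally, (3.5) follows from Lemma 2.4. □

**Lemma 3.6.** *Let $u$ be $\vartheta$-balanced, with $\vartheta$ sufficiently small. If $y$ is the center of a heavy ball and $|y|\le1/100$, then $0$ and $y$ are joined by a finite chain of centers of heavy balls with steps at most $1/200$.*

*Proof.* Take counterexamples with $\vartheta_k\to0$. Split $Z_k$ into the points that can be reached from $0$ and the rest. These sets are at distance at least $1/200$. Along a subsequence, their limits split $Z$ into two open and closed parts, one containing $0$ and the other meeting $\overline B_{1/100}$. By (3.5), $\omega(B_1)\ge2+1.98$. This contradicts $\omega(B_1)\le3$. □

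**Theorem 3.7.** *Assume (A) or (B). There is $\varepsilon_0>0$, independent of $\lambda\in(0,\infty]$, such that every $\lambda$-solution on $B_1$ with $\delta\le\varepsilon_0$ satisfies*

$$\int_{B_{1/8}}\left(|D^2u|^2+|\nu|^2\right)\le c\delta.$$

*If $\lambda\ge256$, then also $d_K(u)\le r/4$ on $B_{1/8}$.*

*Proof.* By Lemma 3.3, it suffices to prove that $\theta<\varepsilon_1$ on every ball in $B_{1/4}$.

In case (B) we have $M\le eI$. Testing (3.2) with radial fields gives

$$\partial_s\theta(x,s)\ge-cs^{1-n/p}\|f\|_p\,\theta(x,s)^{1/2}.$$

Since $p>n/2$, integration yields $\theta(x,s)\le c\delta$ for $x\in B_{1/4}$ and $s\le1/2$. This settles case (B). We treat case (A) in four steps.

*Step 1: a ball of least density.* Suppose that $B_{1/4}$ contains a heavy ball, with center $x_0$. Minimize $\theta(x,s)+\|f\|_2\sqrt s$ over the marked balls in $B(x_0,1/2)$. A minimizer $B(x,s)$ exists by (3.4) and continuity. Put $\vartheta=\theta(x,s)$, so that $0<\vartheta\le\varepsilon_0+\sqrt{\varepsilon_0}$.

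Every marked ball in $B(x,s)$ has $\theta\ge\vartheta$. For small $\varepsilon_0$ the ball $B(x,s/4)$ is marked, and $\theta(x,s/4)\le4\vartheta$. Comparison with this ball gives $\|f\|_2\sqrt s\le6\vartheta$.

Thus, if no $\varepsilon_0$ works, rescaling produces $\vartheta_k$-balanced solutions with $\vartheta_k\to0$ and $\omega_k(B_1)=2$. We apply Lemma 3.5 to them.

*Step 2: the limit contains a segment of density one.* Choose distinct points $q,q'\in Z$ with $|q|=|q'|$, and put $s_0=\min\{|q-q'|/2,|q|,1-|q|\}$. For $s<s_0$, let $A_s=\{x:||x|-|q||<s\}$. Since $\omega(B_1)\le2$, applying (3.5) on both sides of this annulus gives $\omega(A_s)\le4s$.

The disjoint balls $B(q,s)$ and $B(q',s)$ lie in $A_s$, and each has mass at least $2s$. So each has mass exactly $2s$, and the rest of $A_s$ has none. As $s$ is arbitrary, every $x\in\operatorname{spt}\omega\cap B(q,s_0)$ satisfies $|x-q|\le||x|-|q||$. Such a point lies on the line $\mathbb Rq$. By Lemma 3.5, $Z$ contains the corresponding diameter of $B(q,s_0)$, and in this ball $\omega$ is length measure on that diameter.

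Rescale $B(q,s_0)$ and keep the notation. Now $\omega=\mathcal H^1|_{\{\tau\xi:|\tau|<1\}}$ for a unit vector $\xi$. Condition (c) and the bound $\|f_k\|_2\le6\vartheta_k$ still hold. For $J\subset\mathbb R$, put

$$m_k(J)=\omega_k\{x\in\overline B_{3/4}:x\cdot\xi\in J\}.$$

Then

$$\limsup_km_k([-0.53,0.53])\le1.06.\tag{3.6}$$

*Step 3: excess density above every point.* Fix a large $k$, and let $|\tau|\le0.6$. Call $(x,y,\ell)$ a *bracket* if $x$ and $y$ are centers of heavy balls of radius at most $\ell$, and

$$|x-y|\le\ell,\qquad x\cdot\xi\le\tau\le y\cdot\xi.$$

By Hausdorff convergence, for every such $\tau$ there is a bracket with $\ell=10^{-4}$ and $|x-\tau\xi|\le\ell$.

Suppose that a bracket has $\omega_k(B(x,100\ell))\le300\ell$. Rescaling this ball gives a $\vartheta_k$-balanced solution. By Lemma 3.6, $x$ and $y$ are joined inside the ball by a chain with steps at most $\ell/2$. For large $k$, the heavy balls of this chain have radii at most $\ell/2$. One link of the chain is therefore a bracket with parameter $\ell/2$.

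We repeat this operation as long as possible. The points move by at most $0.02$ in total, so the process stops by (3.4). Let $(x,y,\ell_\tau)$ be the last bracket, and put $I_\tau=(\tau-101\ell_\tau,\tau+101\ell_\tau)$. Then

$$m_k(I_\tau)\ge300\ell_\tau\ge1.48|I_\tau|.\tag{3.7}$$

For $2\ell_\tau\le t\le0.1$, the ball $B(x,t-\ell_\tau)$ is marked and projects into $(\tau-t,\tau+t)$. By (c), every interval $J$ with midpoint $\tau$ and $|J|\le0.2$ satisfies

$$m_k(J)\ge|J|-4\ell_\tau\ge|J|-|I_\tau|/50.\tag{3.8}$$

For $|J|<4\ell_\tau$ this is trivial.

*Step 4: covering.* Cover $[-1/2,1/2]$ by as few of the intervals $I_\tau$, $|\tau|\le0.6$, as possible. Call them $I^1,\dots,I^N$, from left to right. By minimality, two of them meet exactly when they are consecutive. Their union $U$ lies in $[-0.53,0.53]$. Let $J^j$ be the interval obtained from $I^j$ by removing its neighbors, and let $\tau_j$ be its midpoint. Then

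$$\sum_j(1_{I^j}+1_{J^j})=2\cdot1_U.$$

Let $j'=j+1$ for $j<N$, and $N'=N-1$. By minimality, $I_{\tau_j}$ does not contain $I^j\cup I^{j'}$. Thus $|I_{\tau_j}|\le2(|I^j|+|I^{j'}|)$, and so $\sum_j|I_{\tau_j}|\le6\sum_j|I^j|$. Adding (3.7) and (3.8), we obtain

$$2m_k(U)\ge2|U|+(0.48-0.12)\sum_j|I^j|\ge2.36.$$

This contradicts (3.6). □

## 4. Nonconvex Variational Inequalities with a Nonmonotone Lower-Order Term

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $g\in H^1(\Omega;\mathbb R^m)$ take values in $K$. Put

$$V=g+H_0^1(\Omega;\mathbb R^m),\qquad C=\{u\in V:u(x)\in K\text{ a.e.}\}.$$

For $T=T_1+T_2:V\to H^{-1}$, we consider the following problem: find $u\in C$ such that

$$\liminf_{C\ni v\to u}\frac{\langle Tu,v-u\rangle}{\|\nabla(v-u)\|_2}\ge0.\tag{4.1}$$

This says that $-Tu$ is a Fréchet normal to $C$. For convex $C$ it is Stampacchia's inequality. For uniformly prox-regular $C$ it is the problem $-Tu\in N_C^P(u)$ of [4], because the two normal cones then agree. We do not assume that $C$ is prox-regular.

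We begin with weak stability.

**Theorem 4.1.** *Assume (A) or (B). Let $u_k$ be $\lambda_k$-solutions on $\Omega$ with loads $f_k$, where $\lambda_k\to\infty$ and the value $\infty$ is allowed. Suppose that $E_k(\Omega)$ is bounded, $u_k\rightharpoonup u$ in $H^1$, and $f_k\rightharpoonup f$ in $L^p$. Then there is a relatively closed set $\Sigma\subset\Omega$ such that*

$$\mathcal H^{n-2}(\Sigma)<\infty,\quad u\in H^2_{\rm loc}(\Omega\setminus\Sigma),\quad u\in K\ \text{ and }\ f-T_1u\in N_K^P(u)\ \text{ a.e.}\tag{4.2}$$

*Along a subsequence, $\nabla u_k\to\nabla u$ almost everywhere.*

*Proof.* We may assume that $u_k\to u$ almost everywhere and that $E_k$ converges weakly to a finite measure $E_\infty$. Since $\int F(u_k)\to0$, we have $u\in K$ almost everywhere.

Call a point regular if, on some neighborhood of it, $u_k$ is bounded in $H^2$ and $d_K(u_k)\le r/4$ for large $k$. Let $\Sigma$ be the set of the other points. For small $s$, the rescaled loads have squared norm at most $\varepsilon_0/2$. So Theorem 3.7 gives

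$$E_\infty(\overline B(x,s))\ge\varepsilon_0s^{n-2}/2$$

for $x\in\Sigma$ and small $s$. By Lemma 2.4, $\mathcal H^{n-2}(\Sigma)<\infty$.

Locally outside $\Sigma$, after passing to a subsequence, $\nabla u_k\to\nabla u$ in $L^2$ and almost everywhere. Also $\nu_k\rightharpoonup\nu:=f-T_1u$ and $|\nu_k|\rightharpoonup\beta$ in $L^2$. For $z\in K$ and $z_k=\operatorname{proj}_Ku_k$, we have

$$\nu_k\cdot(z-z_k)\le|\nu_k||z-z_k|^2/2r.$$

By Egorov's theorem, $\nu\cdot(z-u)\le\beta|z-u|^2/2r$ almost everywhere. Letting $z$ run through a countable dense subset of $K$ proves (4.2). □

We can now prove the main result.

**Theorem 4.2.** *Assume (A) or (B), and let $K\subset\mathbb R^m$ be any uniformly prox-regular set. Let $\Omega\subset B_R$ be open and star-shaped about $0$. Let $g\in H^1_{\rm loc}(\mathbb R^n;\mathbb R^m)$ be $K$-valued and positively $0$-homogeneous. Suppose that $T_2:V\to L^p(\Omega;\mathbb R^m)$ is bounded on bounded sets and satisfies the following conditions:*

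(a) *$\|T_2u\|_2\le a+b\|\nabla u\|_2$, where $a\ge0$ is arbitrary and $0\le2Rb<(n-2)\gamma$;*

(b) *$T_2u_k\rightharpoonup T_2u$ in $L^2$ whenever $u_k\rightharpoonup u$ in $H^1$ and $\nabla u_k\to\nabla u$ almost everywhere.*

*Then problem (4.1) has a solution $u$, which also satisfies (4.2) with $f=-T_2u$.*

*Proof.* Fix $\lambda<\infty$. By strong monotonicity, $T_1:V\to H^{-1}$ has a Lipschitz inverse. The map

$$\Psi v=T_1^{-1}(-\lambda\nabla F(v)-T_2v)$$

is continuous and compact on $V$, by (a), (b) and the compactness of $L^2\subset H^{-1}$. Since $\|w\|_2\le(2R/n)\|\nabla w\|_2$ on $H_0^1(\Omega)$, we have

$$\gamma\|\nabla(\Psi v-g)\|_2\le c_\lambda+\frac{2Rb}n\|\nabla(v-g)\|_2,$$

with $c_\lambda$ independent of $v$. So $\Psi$ preserves a large ball. Schauder's theorem gives a $\lambda$-solution $u\in V$ with load $f=-T_2u$.

Next we bound its energy independently of $\lambda$. Put $I(v)=\int_\Omega W(\nabla v)$. By convexity, $u$ minimizes $I(v)-\int(f-\nu)\cdot v$ over $V$, with $f$ and $\nu$ held fixed. Extend $u$ by $g$ outside $\Omega$, and set $u_t(x)=u(x/(1-t))$ for $0<t<1$. Since $\Omega$ is star-shaped and $g$ is $0$-homogeneous, $u_t\in V$ and

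$$I(u_t)-I(g)=(1-t)^{n-2}(I(u)-I(g)).$$

Moreover $(u_t-u)/t\to(\nabla u)x$ in $L^2(\Omega)$. Comparing $u$ with $u_t$ and letting $t\to0$ gives

$$(n-2)(I(u)-I(g))\le-\int_\Omega(f-\nu)\cdot(\nabla u)x.$$

As $F(u)$ vanishes outside $\Omega$, integration by parts gives $\int\nu\cdot(\nabla u)x=-n\lambda\int F(u)$. Hence

$$(n-2)E(\Omega)\le(n-2)I(g)+Ra\|\nabla u\|_2+Rb\|\nabla u\|_2^2.$$

Since $\|\nabla u\|_2^2\le2E(\Omega)/\gamma$, condition (a) bounds $E(\Omega)$ independently of $\lambda$.

Now let $\lambda\to\infty$ along a subsequence. Theorem 4.1 and (b) give $u\in C$ satisfying (4.2) with $f=-T_2u$. Write $\nu=-Tu$ on $\Omega\setminus\Sigma$.

To verify (4.1), let $v_j\to u$ in $C\setminus\{u\}$. Along a subsequence, $w_j=(v_j-u)/\|\nabla(v_j-u)\|_2$ converges to some $w$, weakly in $H_0^1$ and almost everywhere. From $\nu\cdot w_j\le|\nu||v_j-u||w_j|/2r$ we get $\nu\cdot w\le0$ almost everywhere. For the approximations $a_iw$ of Lemma 2.5,

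$$\langle Tu,a_iw\rangle=-\int a_i\,\nu\cdot w\ge0.$$

Thus $\lim_j\langle Tu,w_j\rangle=\langle Tu,w\rangle\ge0$, which proves (4.1). □

*Remark 4.3.* (i) If $\Omega$ is star-shaped with respect to a ball about $0$, then every $K$-valued map in $H^1(\partial\Omega)$ extends to a datum $g$ of the required kind.

(ii) One may take $T_2u=G(x,u,\nabla u)$ for any Carathéodory function with $|G|\le a_0(x)$, where $a_0\in L^p$ has any size. For $n=3$, the bound $|G|\le a_0(x)+b|\nabla u|$ with $2Rb<\gamma$ is enough.

(iii) Case (A) includes the Lamé operator $-\alpha\Delta-\beta\nabla\operatorname{div}$ with $\alpha>0$ and $\beta\ge0$. The set $K$ may be the complement of any bounded open obstacle of class $C^{1,1}$.

## 5. Further Results

We first show that existence for arbitrary loads fails for abstract prox-regular sets, even small ones. Theorem 4.2 of [4] asserts solvability when $T$ is Lipschitz and $\gamma$-strongly monotone and $0<\operatorname{diam}T(C)\le\gamma r$. Its proof uses this diameter as a bound for $\|Tx\|$.

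*Example 5.1.* On $L^2(0,1)$ let $(Qx)(t)=tx(t)$. In $\mathbb R\times L^2(0,1)$, put

$$C=\{(\tfrac12\langle Qx,x\rangle,x):\|x\|\le\tfrac14\},\qquad Tz=z-\left(2,\tfrac{1-t}4\right).$$

The proximal normals to $C$ have the form $(\alpha,\kappa x-\alpha Qx)$, where $\kappa\ge0$, and $\kappa=0$ if $\|x\|<1/4$. Since $\|Q\|=1$, the set $C$ is uniformly $1$-prox-regular. Also $\gamma=1$ and $\operatorname{diam}T(C)<1$.

A solution of $-Tz\in N_C^P(z)$ would have $\alpha>1$ and

$$(1+\kappa-\alpha t)x(t)=(1-t)/4.$$

If $1+\kappa<\alpha$, then $x\notin L^2$. Otherwise $\kappa>0$ and $|x(t)|\le1/(4\alpha)<1/4$, which is also impossible.

The next example explains the assumptions on the dimension and the domain.

*Example 5.2.* Let $\Omega=B_1\subset\mathbb R^n$, let $K$ be the unit sphere of $\mathbb R^n\times\mathbb R^2$, and prescribe the boundary values $(x,0)$. The set $C$ contains smooth maps. Let $J$ generate the rotations of the factor $\mathbb R^2$, and put

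$$Tu=-\Delta u+\varepsilon\,\frac{Ju}{\max\{1,|u|\}},\qquad\varepsilon>0.$$

If $u$ solves (4.1), the variations $e^{tJ}u$ give $0=\langle Tu,Ju\rangle=\varepsilon\int|Ju|^2$. So $u$ maps $B_1$ into $S^{n-1}$ and is the identity on the boundary.

For $n=1$ this contradicts continuity. For $n=2$ it contradicts $\int\det\nabla u=\pi$. Thus there is no solution when $n\le2$. For $n\ge3$ solutions exist, but none is continuous on $\overline B_1$. Singularities are therefore unavoidable in Theorem 4.2.

On a spherical shell in $\mathbb R^n$, $n\ge3$, take $K=S^2\subset\mathbb R\times\mathbb R^2$, with the values $(1,0)$ and $(-1,0)$ on the two boundary spheres. The same argument shows that there is no solution.

Finally, we show that Theorems 3.7 and 4.1 do not extend to all admissible integrands in any dimension $n\ge4$. We fit the coefficients to a prescribed map, as in Giusti and Miranda [21], and then arrange copies of this map at the critical spacing of Cioranescu and Murat [22].

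**Theorem 5.3.** *For every $n\ge4$ there are a compact smooth submanifold $K\subset\mathbb R^m$ and a positive definite quadratic form $W$ with the following properties.*

(1) *There are smooth $\infty$-solutions on $B_1$ with zero load such that $E_k(B_1)\to0$ and $\int_{B_{1/8}}|D^2u_k|^2\to\infty$.*

(2) *There are smooth $\infty$-solutions on $B_1$ that converge weakly in $H^1$ to a constant $z_0\in K$, while their loads converge weakly\* in $L^\infty$ to a nonzero constant vector tangent to $K$ at $z_0$. In particular, (4.2) fails for the limit.*

*Proof.* It suffices to treat $n=4$. For larger $n$, add $\frac12\sum_{i>4}|\partial_iu|^2$ to $W$ and use the same maps.

*Step 1: a map and a stress.* On $X=\mathbb R^3\times(\mathbb R/2\pi\mathbb Z)$, define

$$U(y,t)=\big(\alpha(|y|),\ \beta(|y|)y,\ \kappa(|y|)\cos t,\ \kappa(|y|)\sin t\big)\in\mathbb R^6.$$

Here $\alpha,\beta,\kappa$ are smooth, even and positive, and $\alpha'(s)<0$ for $s>0$. For $s\ge1$ they equal $s^{-1}$, $s^{-3}$ and $e^{-s}/s$. Then $U$ is a proper embedding into $\mathbb R^6\setminus\{0\}$, and it is harmonic for $|y|>1$.

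Put $G^0=\nabla U^T\nabla U$ and $M^0=\frac12(\operatorname{tr}G^0)I-G^0$. The divergence of $M^0$ is supported in $\{|y|\le1\}$. It has integral zero, because $M^0=O(|y|^{-4})$. So there is a smooth $M^1$, supported in $\{|y|<2\}$, with $\operatorname{div}(M^0+M^1)=0$.

Take $\phi\ge0$ in $C_c^\infty(\{|y|<3\})$ with $\phi=1$ for $|y|\le2$. For large $\Lambda$, the field

$$M=M^0+M^1+\Lambda\phi(y)\,e_4\otimes e_4$$

is divergence free and has positive trace everywhere. This is the step that needs a fourth variable. Set $G=\frac12(\operatorname{tr}M)I-M$. Then $\operatorname{tr}G>0$, $M=\frac12(\operatorname{tr}G)I-G$, and $G=G^0$ for $|y|\ge3$.

*Step 2: a decomposition.* Every matrix of positive trace is a finite sum of products $ga$ of two symmetric positive definite matrices. Indeed, such sums form a convex cone whose closure contains $\eta\otimes\xi$ whenever $\eta\cdot\xi>0$. If $\eta\cdot B\xi\ge0$ for all these pairs, then $B\xi$ is always a nonnegative multiple of $\xi$, so $B$ is a nonnegative multiple of $I$. The closure of the cone is thus $\{\operatorname{tr}\ge0\}$, and a convex set contains the interior of its closure.

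Choose $\varepsilon>0$ such that $G'=G-\varepsilon G^0$ has positive trace on $\{|y|\le4\}$. On this set, $G'/\operatorname{tr}G'$ stays inside some simplex of the hyperplane $\{\operatorname{tr}=1\}$. Decompose the vertices as above and use barycentric coordinates. Let $0\le\chi\le1$ be smooth, equal to $1$ for $|y|\le3$, and supported in $\{|y|<4\}$. Since $G=(1-\chi+\varepsilon\chi)G^0+\chi G'$, we obtain

$$G=\sum_{j=0}^Ng_ja_j,\qquad a_0=I,\qquad g_0=(1-\chi+\varepsilon\chi)G^0.$$

The $a_j$ are constant symmetric positive definite matrices. For $j\ge1$, the $g_j$ are smooth, symmetric, positive semidefinite and compactly supported.

*Step 3: an energy for which $U$ is critical.* Using a tubular neighborhood, choose smooth symmetric tensors $h_j$ on $\mathbb R^6$ with $U^*h_j=g_j$. We take $h_0$ positive definite and the others positive semidefinite. Outside a compact subset of $\mathbb R^6\setminus\{0\}$, we take $h_0$ Euclidean and the others zero. Let $\mathcal E(v)$ be the Euler–Lagrange expression of

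$$Q(v,\nabla v)=\frac12\sum_j\sum_{i,l}(a_j)_{il}\,h_j(v)(\partial_iv,\partial_lv).$$

Where $v$ is near $0$, we have $\mathcal E(v)=-\Delta v$.

The stress of $U$ for this energy is $M$. Hence $\mathcal E(U)\cdot\partial_iU=(\operatorname{div}M)_i=0$, so $\mathcal E(U)$ is a compactly supported normal field along $U(X)$. We can therefore choose $\sigma\in C_c^\infty(\mathbb R^6\setminus\{0\})$ with

$$\sigma(U)=0,\qquad\tfrac12(\operatorname{tr}g_0)\nabla\sigma(U)=-\mathcal E(U).$$

After replacing $h_0$ by $e^\sigma h_0$, we have $\mathcal E(U)=0$.

*Step 4: constant coefficients.* For small $\rho>0$, replace $a_0$ by $I-\rho\sum_{j\ge1}a_j$, and replace $h_j$ by $h_j+\rho h_0$ for $j\ge1$. This leaves $Q$ unchanged and makes every $h_j$ a Riemannian metric. These metrics are constant outside a large cube, so they define metrics on a torus $\mathbb T^6$.

By Nash's theorem [23], each $(\mathbb T^6,h_j)$ has a smooth isometric embedding $\Phi_j$ into a Euclidean space. Put $\Phi=(\Phi_0,\dots,\Phi_N)$, $K=\Phi(\mathbb T^6)$, and

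$$W(P)=\frac12\sum_j\operatorname{tr}(P_ja_jP_j^T),$$

where $P_j$ is the block of rows belonging to $\Phi_j$. Then $W(\nabla(\Phi\circ v))=Q(v,\nabla v)$. Consequently, for every smooth $v$, the map $\Phi\circ v$ is an $\infty$-solution whose load is the tangent field $f$ determined by

$$D\Phi(v)^Tf=\mathcal E(v).\tag{5.1}$$

*Step 5: the sequences.* The maps $\Phi(U(ky,kt))$ have zero load. Their energy in $B_1$ is $O(1/k)$, and the integral of their squared second derivatives on $B_{1/8}$ is at least a positive multiple of $k$. This proves (1).

For (2), take $\zeta\in C_c^\infty(\{|z|<2\})$ on $\mathbb R^3$ with $\zeta=1$ for $|z|\le1$, and put

$$v_k(y,t)=\sum_{q\in(4/k)\mathbb Z^3}\zeta(k(y-q))\,U(k^3(y-q),k^3t).$$

The summands have disjoint supports. Only $O(k^3)$ of them meet $B_1$, and each has energy $O(k^{-3})$ there. Since $v_k$ is bounded and tends to zero in measure, $\Phi\circ v_k\rightharpoonup\Phi(0)$ in $H^1(B_1)$.

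Write $z=k(y-q)$. The field $\mathcal E(v_k)$ is supported in the shells $1\le|z|\le2$. There $v_k=O(k^{-2})$, and uniformly

$$\mathcal E(v_k)=-\Delta v_k=-\Delta_z(\zeta(z)/|z|)\,e_1+o(1).$$

The integral of $-\Delta_z(\zeta/|z|)$ over one shell is $-4\pi$, and a lattice cell has volume $64$ in the variable $z$. Hence $\mathcal E(v_k)$ converges weakly\* in $L^\infty$ to $-(\pi/16)e_1$. By (5.1), the loads converge weakly\* to a nonzero tangent vector at $\Phi(0)$. □

*Remark 5.4.* Theorem 5.3 concerns the stability of solutions. It does not decide whether Theorem 4.2 holds for every admissible $W$ when $n\ge4$.
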